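# A Short Deterministic Proof of the Convergence of Linearized Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized sampling (NUQLS), introduced by Wilson, van der Heide, Hodgkinson and Roosta, estimates the uncertainty of a trained neural network by refitting its linearization from random initializations. Its link to Gaussian processes rests on a theorem that identifies the limits of gradient descent and stochastic gradient descent. The original proof treats the two algorithms separately and imports a convergence theorem for each. We prove both statements with one deterministic argument, built from the tangent inequality for convex functions and the existence of a cluster point of a bounded sequence. It uses no prior convergence theorem, Polyak–Łojasiewicz inequality, co-coercivity, or expectation. The argument also shows that the stochastic statement needs neither strong convexity nor global smoothness, and holds for every batch order that visits each training point infinitely often.

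## 1 Introduction

Ensembles are a standard way to attach uncertainty estimates to the predictions of a neural network (Lakshminarayanan et al., 2017), but training many networks is expensive. Wilson et al. (2025) propose a cheaper ensemble. They linearize one trained network and refit the linear model from Gaussian perturbations of its weights, using gradient descent (GD) or stochastic gradient descent (SGD).

Their main theorem says that either algorithm converges to the solution whose component in the null space of the Jacobian equals that of the initialization. The limit is therefore an affine function of a Gaussian vector. As a result, the ensemble samples a Gaussian process (GP) determined by the empirical Neural Tangent Kernel (NTK) of Jacot et al. (2018).

The work in this theorem lies in showing that the iterates converge. For GD, Wilson et al. appeal to the adaptive method of Malitsky & Mishchenko (2020). For SGD, they derive a Polyak–Łojasiewicz (PL) inequality, import an exponential rate from Bassily et al. (2018), and apply Markov's inequality and the Borel–Cantelli lemma. We replace both arguments with a single lemma whose proof has two short steps.

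**Contributions.**

1. In Section 3.2 and Appendix A, we give one self-contained proof of both parts of Theorem 3.2 of Wilson et al. (2025), including the uniqueness statement on which it depends.
2. The proof weakens the hypotheses at no extra cost. GD needs no rank assumption. SGD needs only the assumptions made on the loss for GD, together with *either* full row rank *or* interpolation.
3. Convergence of SGD is proved for each individual batch sequence, so independent sampling, random reshuffling and cyclic passes are covered together.

**Remark 1.1 (Origin of the Ideas).** Both steps have classical antecedents. The first is a form of the distance inequality of Bello Cruz & Nghia (2016). The second is a direct version of the cluster-point argument for unrestricted products of maps (Elsner et al., 1992; Lin, 1995). Our contribution is to shorten these arguments and combine them into a complete proof. Appendix B compares the outcome with the shortest alternatives known to us.

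**Notation.** Norms are Euclidean. The training data are $(\mathbf x_i,\mathbf y_i)_{i=1}^n$, and the loss is $\ell:\mathbb R^c\times\mathbb R^c\to[0,\infty)$. Convexity and gradients of $\ell$ always refer to its first argument. The network $\mathbf f$ has trained parameters $\widehat{\boldsymbol\theta}\in\mathbb R^p$, and $\mathbf J_{\mathbf x}\in\mathbb R^{c\times p}$ is its parameter Jacobian at $(\widehat{\boldsymbol\theta},\mathbf x)$. Stacking the matrices $\mathbf J_{\mathbf x_i}$ gives $\mathbf J\in\mathbb R^{nc\times p}$. With $\dagger$ denoting the pseudo-inverse, $\mathbf P=\mathbf J^\dagger\mathbf J$ is the orthogonal projector onto $\operatorname{Range}(\mathbf J^\top)$.

## 2 Background

**Linearized Sampling.** The linearized network is $\widetilde{\mathbf f}(\boldsymbol\theta,\mathbf x)=\mathbf f(\widehat{\boldsymbol\theta},\mathbf x)+\mathbf J_{\mathbf x}(\boldsymbol\theta-\widehat{\boldsymbol\theta})$. Each member of the ensemble solves

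$$
\min_{\boldsymbol\theta}\ L(\boldsymbol\theta),\qquad L=\sum_{i=1}^n L_i,\qquad L_i(\boldsymbol\theta)=\ell\big(\widetilde{\mathbf f}(\boldsymbol\theta,\mathbf x_i),\mathbf y_i\big). \tag{1}
$$

A solution is *interpolating* if every $L_i$ vanishes there.

**Gradient Methods.** Both algorithms have the form

$$
\boldsymbol\theta_0=\mathbf z,\qquad \boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\nabla F_k(\boldsymbol\theta_k). \tag{2}
$$

For GD, $F_k=L$. For SGD, $F_k=L_{B_k}$, where $L_B=\sum_{i\in B}L_i$ and a batch $B$ is a nonempty list of at most $b$ indices, with $b$ fixed. Repeated indices are allowed, and averaging over the batch instead of summing does not affect the convergence proof. *Independent sampling* means that batches of size $b$ are drawn independently and uniformly, with or without replacement inside each batch.

**The Original Theorem.** Let $\boldsymbol\theta^\ddagger$ be the minimizer of $L$ over $\operatorname{Range}(\mathbf J^\top)$, and set

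$$
\boldsymbol\theta^\star_{\mathbf z}=\boldsymbol\theta^\ddagger+(\mathbf I-\mathbf P)\mathbf z. \tag{3}
$$

For $\mathbf J$ of full row rank, Wilson et al. (2025, Theorem 3.2) assert the following.

- If $\ell$ is strictly convex with locally Lipschitz gradient and (1) has a solution, then GD with a suitable learning rate converges to (3).
- If $\ell$ is strongly convex with Lipschitz gradient and the solutions of (1) interpolate, then SGD with a sufficiently small learning rate converges to (3) almost surely.

**Related Works.** Drawing posterior samples by optimizing from a random start is the sample-then-optimize approach of Matthews et al. (2017). That gradient methods on a linear model preserve the null-space component is a standard observation in the study of implicit bias (e.g., Gunasekar et al., 2018). Earlier convergence proofs are discussed in Appendix B.

## 3 Convergence in Any Order

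### 3.1 Motivation and High-level Overview

A short gradient step on a convex function does not increase the distance to *any* minimizer of that function. We apply this fact to two different points.

The first is a common minimizer of all the batch losses. Measuring distance from it shows that the iterates are bounded and that the batch gradients tend to zero.

The second is a cluster point of the iterates. At a late iterate close to this point, the current batch gradient is small, so that batch also has a small gradient at the cluster point. There are only finitely many batches, so a small enough gradient at this fixed point must be *zero*. The cluster point thus minimizes the current batch loss, and the next iterate is at least as close to it. The same reasoning applies at every later step, which forces convergence.

Nothing here depends on how the batches are chosen. GD is the case of a single batch.

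### 3.2 Theoretical Analysis

The following lemma makes this argument precise. All proofs appear in Appendix A.

**Lemma 3.1.** *Let $\mathcal F$ be a finite family of differentiable convex functions on $\mathbb R^p$ with a common minimizer $\bar{\boldsymbol\theta}$. Put $R=\|\mathbf z-\bar{\boldsymbol\theta}\|$, and suppose that their gradients are $\beta$-Lipschitz, with $\beta>0$, on the closed ball $D$ of radius $2R$ about $\bar{\boldsymbol\theta}$. Let $0<\eta\le 1/(4\beta)$. Then, for every sequence $F_0,F_1,\ldots$ in $\mathcal F$, the iterates (2) converge to a point that minimizes $F_k$ for all sufficiently large $k$.*

Applying the lemma to (1) gives the main result.

**Theorem 3.2.** *Let $\ell$ have a locally Lipschitz gradient. Assume either that $\ell$ is strongly convex, or that $\ell$ is strictly convex and (1) has a solution. Then exactly one solution $\boldsymbol\theta^\ddagger$ of (1) lies in $\operatorname{Range}(\mathbf J^\top)$. Moreover, for each $\mathbf z$ there is an $\eta_0>0$ such that the following hold for all $0<\eta\le\eta_0$.*

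- ***(Gradient Descent)*** *The GD iterates converge to $\boldsymbol\theta^\star_{\mathbf z}$.*
- ***(Stochastic Gradient Descent)*** *Assume also that $\mathbf J$ has full row rank, or that some solution interpolates. The SGD iterates converge to $\boldsymbol\theta^\star_{\mathbf z}$ whenever each index occurs in infinitely many batches. In particular, they do so with probability one under independent sampling.*

*If $\nabla\ell$ is globally Lipschitz, then $\eta_0$ can be chosen independently of $\mathbf z$.*

Since $\boldsymbol\theta^\ddagger$ is the only global minimizer in $\operatorname{Range}(\mathbf J^\top)$, it is also the unique minimizer of $L$ over that subspace. Theorem 3.2 therefore contains both assertions recalled in Section 2.

**Remark 3.3 (Learning Rates).** Without global smoothness, a constant learning rate must in general depend on $\mathbf z$. For example, GD on $\theta^4$ diverges when $z^2>1/(2\eta)$. A line search avoids this dependence: at each step, start from $\eta=1$ and halve it until

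$$
\|\nabla F_k(\boldsymbol\theta_{k+1})-\nabla F_k(\boldsymbol\theta_k)\|\le\tfrac14\|\nabla F_k(\boldsymbol\theta_k)\|. \tag{4}
$$

This rule, due to Tseng (2000) and studied by Bello Cruz & Nghia (2016), requires no knowledge of $R$ or $\beta$. The conclusions of Theorem 3.2 hold for it as well.

**Remark 3.4 (Exponential Rate).** The original theorem states no rate, but its proof produces one for SGD. Ours also yields one. Suppose that $\ell$ is $\mu$-strongly convex, that $\mathbf J$ has full row rank with smallest singular value $\sigma$, and that sampling is independent. For $\eta\le\eta_0$,

$$
\mathbb E\|\boldsymbol\theta_{k+1}-\boldsymbol\theta^\star_{\mathbf z}\|^2\le\Big(1-\frac{\eta^2\mu^2\sigma^4}{2n}\Big)\,\mathbb E\|\boldsymbol\theta_k-\boldsymbol\theta^\star_{\mathbf z}\|^2 .
$$

**The Consequence for Sampling.** Write $\mathbf K_{\mathbf x,\mathbf x'}=\mathbf J_{\mathbf x}\mathbf J_{\mathbf x'}^\top$, $\mathbf K_{\mathbf x,\mathcal X}=\mathbf J_{\mathbf x}\mathbf J^\top$ and $\mathbf K_{\mathcal X,\mathcal X}=\mathbf J\mathbf J^\top$ for the blocks of the empirical NTK. The calculation of Wilson et al. (2025) now gives the law of each ensemble member.

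**Corollary 3.5.** *In the setting of Theorem 3.2, let $\mathbf z\sim\mathcal N(\widehat{\boldsymbol\theta},\gamma^2\mathbf I)$. The limiting predictor $\widetilde{\mathbf f}(\boldsymbol\theta^\star_{\mathbf z},\cdot)$ is a GP with mean and covariance*

$$
\begin{aligned}
\mathbf m(\mathbf x)&=\mathbf f(\widehat{\boldsymbol\theta},\mathbf x)+\mathbf K_{\mathbf x,\mathcal X}\mathbf K_{\mathcal X,\mathcal X}^\dagger\,\mathbf J(\boldsymbol\theta^\ddagger-\widehat{\boldsymbol\theta}),\\
\boldsymbol\Sigma(\mathbf x,\mathbf x')&=\gamma^2\big(\mathbf K_{\mathbf x,\mathbf x'}-\mathbf K_{\mathbf x,\mathcal X}\mathbf K_{\mathcal X,\mathcal X}^\dagger\mathbf K_{\mathbf x',\mathcal X}^\top\big).
\end{aligned}
$$

## 4 Conclusion

Both parts of the convergence theorem for linearized sampling follow from one distance inequality, applied first to a solution and then to a cluster point. Full row rank or interpolation supplies a common minimizer, convexity and local smoothness give convergence, and strict convexity identifies the limit. Random sampling serves only to ensure that every training point keeps being visited.

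**Limitation.** Like the original theorem, ours requires (1) to have a solution. It therefore does not cover cross-entropy with one-hot labels and a Jacobian of full row rank. We chose the constants in Lemma 3.1 and Remark 3.4 to keep the proofs short, and they are not sharp.

## References

Azizan, N. and Hassibi, B. Stochastic gradient/mirror descent: Minimax optimality and implicit regularization. *ICLR*, 2019. arXiv:1806.00952.

Baillon, J.-B. and Haddad, G. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26:137–150, 1977.

Bassily, R., Belkin, M., and Ma, S. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

Bello Cruz, J. Y. and Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optimization Methods and Software*, 31, 2016. arXiv:1501.02501.

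Elsner, L., Koltracht, I., and Neumann, M. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, 62:305–319, 1992.

Fullmer, D. and Morse, A. S. A distributed algorithm for computing a common fixed point of a finite family of paracontractions. *IEEE Transactions on Automatic Control*, 63, 2018. arXiv:1703.05233.

Galli, L., Parletta, D. A., and Paudice, A. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Lakshminarayanan, B., Pritzel, A., and Blundell, C. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.

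Lin, P.-K. Unrestricted products of contractions in Banach spaces. *Nonlinear Analysis*, 24(7):1103–1108, 1995. arXiv:math/9210211.

Ma, S., Bassily, R., and Belkin, M. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

Malitsky, Y. and Mishchenko, K. Adaptive gradient descent without descent. *ICML*, 2020.

Matthews, A. G. de G., Hron, J., Turner, R. E., and Ghahramani, Z. Sample-then-optimize posterior sampling for Bayesian linear models. *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2017.

Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2):431–446, 2000.

Wilson, J., van der Heide, C., Hodgkinson, L., and Roosta, F. Uncertainty quantification with the empirical neural tangent kernel. *NeurIPS*, 2025. arXiv:2502.02870.

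Wilson, J., van der Heide, C., Hodgkinson, L., and Roosta, F. Is the last layer sufficient for uncertainty quantification? arXiv:2605.30741, 2026.

## Appendix A. Proofs

The *tangent inequality* at $\mathbf u$, for a differentiable convex $F$, is $F(\mathbf v)\ge F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf v-\mathbf u\rangle$.

**Proof of Lemma 3.1.** Write $\mathbf g_k=\nabla F_k(\boldsymbol\theta_k)$ and $\mathbf g_k^+=\nabla F_k(\boldsymbol\theta_{k+1})$.

*Step 1: the distance inequality.* Suppose $\|\boldsymbol\theta_k-\bar{\boldsymbol\theta}\|\le R$, as is true for $k=0$. Since $\nabla F_k(\bar{\boldsymbol\theta})=\mathbf 0$, the step has length $\eta\|\mathbf g_k\|\le\eta\beta R\le R$. Hence $\boldsymbol\theta_{k+1}\in D$, and

$$
\|\mathbf g_k^+-\mathbf g_k\|\le\beta\eta\|\mathbf g_k\|\le\tfrac14\|\mathbf g_k\| .
$$

Let $\mathbf w$ be any minimizer of $F_k$. The tangent inequalities at $\boldsymbol\theta_k$ and $\boldsymbol\theta_{k+1}$, followed by Cauchy–Schwarz, give

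$$
\langle\mathbf g_k,\boldsymbol\theta_k-\mathbf w\rangle
\ \ge\ F_k(\boldsymbol\theta_k)-F_k(\mathbf w)
\ \ge\ F_k(\boldsymbol\theta_k)-F_k(\boldsymbol\theta_{k+1})
\ \ge\ \eta\langle\mathbf g_k^+,\mathbf g_k\rangle
\ \ge\ \tfrac34\eta\|\mathbf g_k\|^2 .
$$

Expanding $\|\boldsymbol\theta_k-\mathbf w-\eta\mathbf g_k\|^2$, we obtain

$$
\|\boldsymbol\theta_{k+1}-\mathbf w\|^2\le\|\boldsymbol\theta_k-\mathbf w\|^2-\tfrac12\eta^2\|\mathbf g_k\|^2
\qquad\text{for every minimizer }\mathbf w\text{ of }F_k. \tag{5}
$$

Take $\mathbf w=\bar{\boldsymbol\theta}$. By induction, all iterates lie within $R$ of $\bar{\boldsymbol\theta}$, so (5) holds for every $k$. Summing over $k$ gives $\sum_k\|\mathbf g_k\|^2\le2R^2/\eta^2$, so $\mathbf g_k\to\mathbf 0$.

*Step 2: a cluster point is the limit.* The iterates have a cluster point $\boldsymbol\theta_\infty\in D$. As $\mathcal F$ is finite, there is an $\varepsilon>0$ such that every $F\in\mathcal F$ with $\|\nabla F(\boldsymbol\theta_\infty)\|<\varepsilon$ has $\nabla F(\boldsymbol\theta_\infty)=\mathbf 0$. Choose $m$ with

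$$
\sup_{k\ge m}\|\mathbf g_k\|+\beta\|\boldsymbol\theta_m-\boldsymbol\theta_\infty\|<\varepsilon .
$$

If $k\ge m$ and $\|\boldsymbol\theta_k-\boldsymbol\theta_\infty\|\le\|\boldsymbol\theta_m-\boldsymbol\theta_\infty\|$, then

$$
\|\nabla F_k(\boldsymbol\theta_\infty)\|\le\|\mathbf g_k\|+\beta\|\boldsymbol\theta_k-\boldsymbol\theta_\infty\|<\varepsilon .
$$

So $\boldsymbol\theta_\infty$ minimizes $F_k$, and (5) gives $\|\boldsymbol\theta_{k+1}-\boldsymbol\theta_\infty\|\le\|\boldsymbol\theta_k-\boldsymbol\theta_\infty\|$. By induction, both conclusions hold for all $k\ge m$. The distances to $\boldsymbol\theta_\infty$ are eventually nonincreasing and have a subsequence tending to zero, so $\boldsymbol\theta_k\to\boldsymbol\theta_\infty$. ∎

**Proof of Theorem 3.2.**

*The solutions.* If $\ell$ is strongly convex, the total loss is a continuous coercive function of the training outputs. These outputs range over an affine subspace of $\mathbb R^{nc}$, so the minimum is attained. Under either hypothesis we may thus fix a solution $\bar{\boldsymbol\theta}$, and we set $\boldsymbol\theta^\ddagger=\mathbf P\bar{\boldsymbol\theta}$. This is also a solution, because $\mathbf J\mathbf P=\mathbf J$.

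Any solution $\boldsymbol\theta$ has $\mathbf J\boldsymbol\theta=\mathbf J\bar{\boldsymbol\theta}$, since otherwise strict convexity would give a smaller loss at the midpoint. Therefore

$$
\mathbf P\boldsymbol\theta=\boldsymbol\theta^\ddagger\quad\text{for every solution }\boldsymbol\theta, \tag{6}
$$

which proves the uniqueness claim.

*Convergence.* We apply Lemma 3.1 with $\eta_0=1/(4\beta)$, where $\beta>0$ is a Lipschitz constant on $D$ for $\nabla L$ and the finitely many $\nabla L_B$. Such a constant exists because locally Lipschitz maps are Lipschitz on compact sets. If $\nabla\ell$ is globally Lipschitz, one $\beta$ serves for all $\mathbf z$.

- (Gradient Descent) Take $\mathcal F=\{L\}$. The iterates converge to a solution $\boldsymbol\theta_\infty$.

- (Stochastic Gradient Descent) Here $\bar{\boldsymbol\theta}$ minimizes every $L_i$. Under interpolation, this holds because $L(\bar{\boldsymbol\theta})=0$ and $L_i\ge0$. Under full row rank, the identity
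$$
\mathbf 0=\nabla L(\bar{\boldsymbol\theta})=\sum_{i=1}^n\mathbf J_{\mathbf x_i}^\top\nabla\ell\big(\widetilde{\mathbf f}(\bar{\boldsymbol\theta},\mathbf x_i),\mathbf y_i\big)
$$
forces every summand to vanish. We may therefore take $\mathcal F$ to be the family of batch losses, and the iterates converge to some $\boldsymbol\theta_\infty$. Each index $i$ occurs in arbitrarily late batches, so it lies in a batch $B$ with $L_B(\boldsymbol\theta_\infty)=L_B(\bar{\boldsymbol\theta})$. As $\bar{\boldsymbol\theta}$ minimizes every term, $L_i(\boldsymbol\theta_\infty)=L_i(\bar{\boldsymbol\theta})$. Thus $\boldsymbol\theta_\infty$ is a solution.

*The limit.* Every step lies in $\operatorname{Range}(\mathbf J^\top)$, so $(\mathbf I-\mathbf P)\boldsymbol\theta_\infty=(\mathbf I-\mathbf P)\mathbf z$. Together with (6), this gives $\boldsymbol\theta_\infty=\boldsymbol\theta^\star_{\mathbf z}$.

Finally, under independent sampling, index $i$ is absent from $B_m,\ldots,B_{m+t-1}$ with probability at most $(1-1/n)^t$. Letting $t\to\infty$ and taking the countable union over $i$ and $m$ shows that, almost surely, every index occurs infinitely often. ∎

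This completes the proof of the main theorem. The remaining proofs concern the supplementary statements.

**Proof of Remark 3.3.** When $\|\boldsymbol\theta_k-\bar{\boldsymbol\theta}\|\le R$, the start of Step 1 shows that every $\eta\le1/(4\beta)$ passes test (4). The search therefore stops at some $\eta_k\ge\min\{1,1/(8\beta)\}$. The derivation of (5) needs only (4) and convexity, so (5) holds with $\eta_k$ in place of $\eta$. The induction continues as before, and the lower bound on $\eta_k$ gives $\mathbf g_k\to\mathbf 0$. The rest of the proof is unchanged. ∎

**Proof of Remark 3.4.** Let $\mathbf e_k=\boldsymbol\theta_k-\boldsymbol\theta^\star_{\mathbf z}$, which lies in $\operatorname{Range}(\mathbf J^\top)$, and let $r_i$ be the multiplicity of $i$ in $B_k$. Then $\mathbf g_k=\mathbf J^\top\mathbf v$, where $\mathbf v$ has blocks $\mathbf v_i=r_i\nabla\ell(\widetilde{\mathbf f}(\boldsymbol\theta_k,\mathbf x_i),\mathbf y_i)$. By full row rank, $\nabla\ell$ vanishes at each training output of $\boldsymbol\theta^\star_{\mathbf z}$, so strong convexity gives $\|\mathbf v_i\|\ge r_i\mu\|\mathbf J_{\mathbf x_i}\mathbf e_k\|$. Since $B_k$ is independent of $\boldsymbol\theta_k$ and $\mathbb E r_i^2\ge1/n$,

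$$
\mathbb E\|\mathbf g_k\|^2\ge\sigma^2\,\mathbb E\|\mathbf v\|^2\ge\frac{\mu^2\sigma^2}{n}\,\mathbb E\|\mathbf J\mathbf e_k\|^2\ge\frac{\mu^2\sigma^4}{n}\,\mathbb E\|\mathbf e_k\|^2 .
$$

Now take expectations in (5) with $\mathbf w=\boldsymbol\theta^\star_{\mathbf z}$. ∎

**Proof of Corollary 3.5.** By (3) and $\mathbf P\boldsymbol\theta^\ddagger=\boldsymbol\theta^\ddagger$,

$$
\widetilde{\mathbf f}(\boldsymbol\theta^\star_{\mathbf z},\mathbf x)=\mathbf f(\widehat{\boldsymbol\theta},\mathbf x)+\mathbf J_{\mathbf x}\mathbf P(\boldsymbol\theta^\ddagger-\widehat{\boldsymbol\theta})+\mathbf J_{\mathbf x}(\mathbf I-\mathbf P)(\mathbf z-\widehat{\boldsymbol\theta}).
$$

The last term is a centered GP with covariance $\gamma^2\mathbf J_{\mathbf x}(\mathbf I-\mathbf P)\mathbf J_{\mathbf x'}^\top$. Substituting $\mathbf P=\mathbf J^\top\mathbf K_{\mathcal X,\mathcal X}^\dagger\mathbf J$ gives both formulas. ∎

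## Appendix B. Related Works: Further Details and Discussions

Any proof can be shortened by citing a result that contains its difficulty. In the comparisons below, we therefore count imported results as part of the argument.

### B.1 The Original Proof

Wilson et al. (2025) use two unrelated convergence mechanisms. Their GD argument depends on the analysis of the adaptive step sizes of Malitsky & Mishchenko (2020). Their SGD argument passes from strong convexity to a PL inequality, then to a rate in expectation (Bassily et al., 2018, Theorem 1), and then to almost sure convergence of the loss. Lemma 3.1 replaces both chains and gives convergence of the iterates directly. We retain their midpoint argument for uniqueness and their decomposition into row-space and null-space components.

Wilson et al. (2026, Appendix D) reuse the theorem and revisit its rank assumption for the squared loss.

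### B.2 Arguments in Expectation

The usual analysis of interpolating SGD expands the squared distance to a solution, bounds the gradient using smoothness, and takes conditional expectations. See Ma et al. (2018), and Galli et al. (2026, Appendix B.2) for a recent form of the one-step estimate. The closest result of this type is Theorem 2 of Bassily et al. (2018). It treats a strongly convex function composed with a linear map, and already needs no rank assumption.

Combined with a passage from expectations to almost sure convergence, that theorem gives a shorter route to the SGD assertion than the original one. Its hypotheses exclude the GD assertion, where the loss may be neither strongly convex nor globally smooth. One could cover both by localizing the one-step estimate, for instance as in our Step 1. That proof would still need conditional expectations, an interchange of sum and expectation, and a compactness argument to handle losses that are only strictly convex. Step 2 needs only the compactness argument, and applies to every batch order.

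### B.3 Deterministic Arguments for Linear Models

Azizan & Hassibi (2019) use a telescoping identity to study SGD and mirror descent without taking expectations. They identify the limit for linear models whose loss is a function of a scalar residual. Their short argument for the squared loss (their Section 3.3) passes directly from vanishing updates to convergence. At that point only the residual of the currently sampled example is known to vanish, so a further argument is needed when the gaps between visits are unbounded. Step 2 supplies it.

### B.4 Products of Paracontractions

This is the closest earlier work. A continuous map $T$ on $\mathbb R^p$ is a *paracontraction* if $\|T\mathbf u-\mathbf w\|<\|\mathbf u-\mathbf w\|$ whenever $T\mathbf w=\mathbf w$ and $T\mathbf u\ne\mathbf u$. Elsner et al. (1992) consider finitely many paracontractions with a common fixed point, applied in any order. They show that the iterates converge to a common fixed point of the maps used infinitely often.

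For a convex function with a globally $\beta$-Lipschitz gradient, a gradient step with $0<\eta<2/\beta$ is a paracontraction, by the co-coercivity theorem of Baillon & Haddad (1977). Fullmer & Morse (2018) record this example alongside the convergence theorem. The globally smooth case of Lemma 3.1 is thus a consequence of known results, with a wider range of learning rates.

Our proof simplifies this route in two places.

1. Co-coercivity needs its own proof and, for the GD assertion, a localization. Step 1 uses two tangent inequalities instead, and requires smoothness only on a ball. Inequality (5) is a special case of Proposition 4.1 of Bello Cruz & Nghia (2016). Comparing only with minimizers reduces its proof to a single chain of inequalities.
2. The customary argument for unrestricted products (see Lin, 1995) supposes that a cluster point is not a common fixed point. It then extracts a further subsequence and reaches a contradiction at the next use of a map that moves the point. Step 2 replaces this with a direct induction, using the fact that among finitely many vectors, any sufficiently small one is zero.
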